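# Inference on the Information Gain of Modalities from Few Jointly Measured Subjects: A Geometric-Mean Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal studies often have large single-modality cohorts but few subjects measured on several modalities. We determine how many such subjects are needed to infer the expected relative entropy of a modality in a high-dimensional generalized linear working model, without sparsity. We assume a fixed number of modalities, Gaussian covariates with an unknown well-conditioned covariance, bounded signal strength and missingness by design. Let modalities $j$ and $k$, possibly equal, have dimensions $p_j$ and $p_k$ and be observed together on $n_{jk}$ subjects. If every $n_{jk}$ exceeds a sufficiently large constant times $\sqrt{p_jp_k}$, a polynomial-time estimator attains the minimax rate $\max_{j,k}\sqrt{n_{jk}+p_j}/n_{jk}$. No subject needs more than two modalities. If a single $n_{jk}$ falls short of $\sqrt{p_jp_k}$ by a fixed power of $\min(p_j,p_k)$, no estimator is uniformly consistent, however large the other samples are. When that pair excludes the modality of interest, its significance cannot be tested with uniform consistency either. By contrast, estimating the regression coefficients requires $n_{jk}$ at least of order $\max(p_j,p_k)$.

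## 1 Introduction

Multimodal data combine several kinds of measurements, such as genotypes, brain images and protein assays. Each kind is usually available in a large cohort of its own, while subjects who have undergone several procedures are costly and few. This block-missing structure has motivated methods for prediction (Yu et al., 2020), variable selection (Xue and Qu, 2021) and estimation of means (Berrett, 2024). The value of paired observations has also been studied empirically (Ma and Narayanan, 2026).

Before committing to an additional modality, an investigator wants to know how much information it adds to the others. Jin, Wu and Li (2026) formalized this as the expected relative entropy (ERE) between the generalized linear models with and without the modality. They proposed confidence intervals and p-values for sparse models fitted to complete data. As they point out, the ERE depends on the correlation between modalities. Only jointly measured subjects carry direct information on that correlation, so the basic design question is how many of them are needed.

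The closest results concern the explained variance of a linear model with $p$ covariates and $n$ complete observations. With known covariance, the minimax rate is $\sqrt{n+p}/n$ (Dicker, 2014; Verzelen and Gassiat, 2018). With unknown covariance, $n\ge p^{1-o(1)}$ is necessary and sufficient for consistency (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Cai and Guo (2020) combined sparsity with unlabeled covariate vectors, and Chen, Liu and Mukherjee (2024) treated generalized linear models with Gaussian covariates. None of these works covers the multimodal situation, where the covariance within each modality can be learned but the covariance between modalities cannot.

Recent work on related functionals includes higher-order debiasing (Chang and Kuchibhotla, 2026) and estimation when $p$ is proportional to $n$ (Hong, Li and Pan, 2026; Lu, 2026). It also assumes complete data. Applied to the jointly measured subjects of a study with two modalities, the available theory for unknown covariance asks for about $p_1+p_2$ of them.

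In this article, we show that the right number is of order $\sqrt{p_1p_2}$, and that the same rule applies to every pair of modalities in an arbitrary block-missing design. We work with well-conditioned Gaussian covariates and treat the generalized linear model as a working model. Above the threshold, we obtain the minimax rate with no logarithmic loss, together with finite-sample confidence intervals that shorten near the null. Polynomially below it, consistent estimation is impossible. Estimating the fitted model itself takes at least order $p_1+p_2$ jointly measured subjects. For modalities of unequal size, the gain from combining them can therefore be measured long before the combined model can be learned.

The geometric mean is familiar from singular subspace estimation for rectangular matrices (Cai and Zhang, 2018). To our knowledge, its role in inference on information gain is new. Our upper bound compares a U-statistic with a product of Gaussian matrices. Our lower bound hides a chain of correlations that alternates between two modalities, and shows that information about the chain contracts at each link.

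Section 2 introduces the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 applies them to a common study design. Section 5 discusses limitations. The proofs are in the Supplementary Materials.

## 2 Expected Relative Entropy

### 2.1 Model Setup

Let $x=(x_1^T,\dots,x_M^T)^T$ consist of $M\ge2$ modalities, with $x_j\in\mathbb R^{p_j}$ and $p_j\ge2$. The working model for the response is
$$
p(y\mid x)=\exp\{y\eta-b(\eta)+c(y)\},\qquad \eta=\alpha+x^T\beta .
$$
We assume that the cumulant function $b$ is finite on $\mathbb R$, that $b''>0$, and that its first four derivatives grow at most exponentially.

For $T\subseteq[M]=\{1,\dots,M\}$, let $\ell_T$ be the supremum of $E\{y\eta-b(\eta)\}$ over linear predictors that use only the modalities in $T$. Write $-m$ for $[M]\setminus\{m\}$. The ERE of the $m$-th modality is
$$
H_m=2(\ell_{[M]}-\ell_{-m}).
$$
If the full model is correct, $H_m$ is twice the expected Kullback–Leibler divergence from it to the best reduced model. Jin, Wu and Li (2026) restrict the reduced model to variables with nonzero coefficients, whereas we let it use all variables outside the modality. The two conventions agree when no coefficient vanishes.

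Subjects are drawn independently from one population, and the modalities measured on each are fixed in advance. The response is recorded at least for every subject with two or more modalities. Let $n_{jk}\ge1$ count the subjects on whom both $j$ and $k$ are measured. In particular, $n_{jj}$ counts all subjects with modality $j$.

For Gaussian covariates, the ERE depends on three numbers. Let $\bar y=E(y)$, $\mu=E(yx)$, $\Sigma=\mathrm{Var}(x)$ and
$$
Q_T=\mu_T^T\Sigma_{TT}^{-1}\mu_T .
$$
With $Z\sim N(0,1)$, put $\Psi(a,g)=E\,b(a+gZ)$, and let $\Psi^*$ be its convex conjugate. The following reduction is in the spirit of Brillinger (1982) and Chen, Liu and Mukherjee (2024).

**Proposition 1.** *If $x\sim N(0,\Sigma)$ with $\Sigma$ nonsingular and $E(y^2)<\infty$, then $\ell_T=\Psi^*(\bar y,\sqrt{Q_T})$ for every nonempty $T$.*

When $\ell_{[M]}$ is attained, it follows that
$$
H_m=\omega(\bar y,Q_{[M]},Q_{-m})\,(Q_{[M]}-Q_{-m}),\qquad
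\omega(t,Q,Q')=\frac{2\{\Psi^*(t,\sqrt Q)-\Psi^*(t,\sqrt{Q'})\}}{Q-Q'}, \tag{1}
$$
with $\omega$ extended by continuity to $Q=Q'$.

**Example 1 (Linear regression).** Here $\omega=1$, so $H_m=Q_{[M]}-Q_{-m}$. This is the conditional variance measure of Li and Li (2022).

**Example 2 (Logistic regression).** Here $b(\eta)=\log(1+e^\eta)$. The function $\Psi^*$ is evaluated by a concave maximization in two variables.

**Example 3 (Poisson regression).** Here $\Psi^*(t,v)=t\log t-t+v^2/(2t)$, so $H_m=(Q_{[M]}-Q_{-m})/\bar y$.

### 2.2 Estimation of the Expected Relative Entropy

We estimate $Q_T$ by expanding the inverse and estimating each term without bias. This device goes back to Robins et al. (2008) and Kong and Valiant (2018). Let $\kappa\ge2$ be the constant in Conditions 1 and 2 below, and put $B=I-\Sigma/\kappa$. Then
$$
Q_T=\kappa^{-1}\sum_{t\ge0}\mu_T^T(B_{TT})^t\mu_T .
$$

Choose a degree $K$ and let $L=2K+4$. Divide the subjects with each observation pattern into $L$ equal groups, discarding any remainder. The $l$-th groups together form batch $l$. Within that batch, estimate $\Sigma_{jk}$ by the average of $x_jx_k^T$, and $\mu_j$ by the average of $yx_j$, over all available subjects. This gives $\hat B^{(l)}$ and $\hat\mu^{(l)}$. Define
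$$
\hat Q_T=\frac1\kappa\sum_{t=0}^K\frac1{(L)_{t+2}}\sum_{l_0,\dots,l_{t+1}\text{ distinct}}
\hat\mu_T^{(l_0)T}\hat B_{TT}^{(l_1)}\cdots\hat B_{TT}^{(l_t)}\hat\mu_T^{(l_{t+1})}, \tag{2}
$$
where $(L)_r=L(L-1)\cdots(L-r+1)$. Averaging over all orderings of the batches is what lets us avoid a logarithmic factor in the sample size.

The sum in (2) can be computed by a recursion over subsets $S$ of batches, as in color-coding (Alon, Yuster and Zwick, 1995). Set $v_{\{l\}}=\hat\mu_T^{(l)}$ and $v_S=\sum_{l\in S}\hat B_{TT}^{(l)}v_{S\setminus\{l\}}$. The inner sum in (2) equals $\sum_{|S|=t+1}\sum_{l\notin S}\hat\mu_T^{(l)T}v_S$. This takes $O(L2^L)$ matrix–vector products, which is polynomial in the sample size because our $K$ is logarithmic.

Let $\mathcal K$ be the convex hull of $\{\nabla\Psi(a,g):|a|\le\kappa,\ |g|\le\kappa^{3/2}\}$, and let
$$
\mathcal D=\{(t,Q,Q'):0\le Q'\le Q,\ (t,\sqrt Q)\in\mathcal K\}.
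$$
Let $\hat y$ be the mean of the observed responses. Let $\hat\omega$ be the value of $\omega$ at a point of $\mathcal D$ nearest to $(\hat y,\hat Q_{[M]},\hat Q_{-m})$. Our estimator is
$$
\hat H_m=\hat\omega\,(\hat Q_{[M]}-\hat Q_{-m}). \tag{3}
$$

## 3 Theoretical Results

We first fix notation. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^s}$ for the norm of a random variable. Positive constants $c,C$ depend only on $b$, $\kappa$ and $M$, and may change from line to line. The design enters through
$$
n_*=\min_{j,k}n_{jk},\qquad \Delta=\max_{j,k}\frac{\sqrt{p_j}}{n_{jk}},\qquad \Lambda=\max_{j,k}\frac{\sqrt{p_jp_k}}{n_{jk}},
$$
where $j=k$ is allowed. Note that $1/n_*\le\Delta\le\Lambda$.

**Condition 1.** $x\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

**Condition 2.** $E(y^4)\le\kappa$, and $\ell_{[M]}$ is attained at some $(\alpha^*,\beta^*)$ with $|\alpha^*|+\|\beta^*\|\le\kappa$.

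Condition 1 imposes no structure on $\Sigma$ beyond its conditioning. Condition 2 bounds the signal strength. It does not require sparsity, a minimal signal or correct specification. Let $\mathcal P$ be the class of laws satisfying both conditions, and define the minimax risk
$$
\mathcal R=\inf_{\tilde H}\sup_{P\in\mathcal P}\|\tilde H-H_m\|_{L^2}.
$$

**Theorem 1.** *There are constants $c_0,c,C>0$ with the following properties.*

*(a) If $\Lambda\le c_0$, the estimator (3), with a degree $K$ of order $\log(1/\Delta)$, satisfies*
$$
\|\hat H_m-H_m\|_{L^2}\le C\left(\sqrt{H_m/n_*}+\Delta\right)\quad\text{for every }P\in\mathcal P .
$$

*(b) For every design, $\mathcal R\le C\{n_*^{-1/2}+\Delta^{c/\log(2+\Lambda)}\}$.*

Part (a) involves only pairwise counts, so complete cases are not needed. It allows $n_{jk}$ to be much smaller than $\max(p_j,p_k)$, in which case the sample cross-covariance matrix is inconsistent in operator norm. For linear regression, the proof uses normality only through $E(x)=0$ and $\mathrm{Var}(x^TAx)\le C\|A\|_F^2$ for all matrices $A$. The theorem then holds for every design with these two properties and the same eigenvalue bounds.

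By Chebyshev's inequality, part (a) yields the confidence interval
$$
\left\{h\ge0:\ |\hat H_m-h|\le C\delta^{-1/2}\left(\sqrt{h/n_*}+\Delta\right)\right\},
$$
whose coverage is at least $1-\delta$ throughout $\mathcal P$. For fixed $\delta$, its length is $O(\sqrt{H_m/n_*}+\Delta)$ whenever it covers. This has the same form as the length of a non-central chi-squared interval. Rejecting $H_m=0$ when the interval excludes zero gives a level-$\delta$ test. Its power is at least $1-\delta$ once $H_m$ exceeds a large enough multiple of $\Delta$.

Next, we show that each of the requirements on the $n_{jk}$ is needed. From now on, $\kappa$ is at least a constant that depends only on $b$.

**Theorem 2.** *There is a constant $c>0$ for which the following holds. For $j,k\in[M]$, possibly equal, let $\underline p=\min(p_j,p_k)$ and*
$$
G_{jk}=\max_{1\le K\le\underline p/2}\ \min\left\{c^K,\ \frac1{\sqrt{\underline p}}\left(\frac{c\sqrt{p_jp_k}}{Kn_{jk}}\right)^{K}\right\},
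$$
*where $K$ runs over integers.*

*(a) $\mathcal R\ge c\,(n_*^{-1/2}+\max_{j,k}G_{jk})$.*

*(b) If $m\notin\{j,k\}$, the lower bound $cG_{jk}$ holds even when the full model is correct and $\beta^*$ is a known vector with one nonzero entry.*

*(c) If $m\notin\{j,k\}$, then for every test of $H_m=0$ against $H_m\ge cG_{jk}^2$, the two worst-case error probabilities over $\mathcal P$ sum to at least $1/3$.*

Taking $K=1$ gives $\mathcal R\ge c\min(1,n_*^{-1/2}+\Delta)$. Together with Theorem 1, this determines the minimax rate:
$$
\mathcal R\asymp\max_{j,k}\frac{\sqrt{n_{jk}+p_j}}{n_{jk}}\qquad\text{whenever } n_{jk}\ge c_0^{-1}\sqrt{p_jp_k}\ \text{ for all }j,k. \tag{4}
$$

In the other direction, fix $\epsilon>0$. Take $K=\lceil1/(2\epsilon)\rceil$, or $K=1$ if $\underline p$ is too small to allow that choice. Then, for a constant $c_\epsilon>0$,
$$
G_{jk}\ge c_\epsilon\qquad\text{whenever } n_{jk}\le\sqrt{p_jp_k}\ \underline p^{-\epsilon}. \tag{5}
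$$
Thus one poorly overlapping pair rules out consistency, whatever the sizes of the other samples. By part (b), sparsity of the full model is no remedy. By part (c), poor overlap between two *other* modalities is enough to prevent a consistent significance test.

The regression coefficients need a larger overlap than the ERE does.

**Proposition 2.** *If $n_{jk}\le\max(p_j,p_k)/4$ for some $j\ne k$, then $\inf_{\tilde\beta}\sup_{\mathcal P}E\|\tilde\beta-\beta^*\|^2\ge c$.*

## 4 Application to the Design of Multimodal Studies

A common design supplements single-modality cohorts with one sample measured on everything. Only the two largest modalities then matter.

**Corollary 1.** *Let $p_1\ge\dots\ge p_M$. Suppose that $n$ subjects have all modalities, every other subject has one, and $n_{jj}\ge p_j/c_0$ for all $j$. Put $\lambda=\sqrt{p_1p_2}/n$ and $\nu=n/\sqrt{p_1}$. Then the following hold for every $m$.*

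*(a) If $\lambda\le c_0$, then $\mathcal R\asymp\sqrt{n+p_1}/n$.*

*(b) If $\nu\to\infty$ and $\lambda\to\infty$, then $\mathcal R\,n/\sqrt{n+p_1}\to\infty$.*

*(c) If $\nu\ge1$ and $\lambda\ge\max(C,\log^2\nu)$, then $c\,\nu^{-C/\log\lambda}\le\mathcal R\le C\,\nu^{-c/\log\lambda}$.*

*(d) $\mathcal R\to0$ if and only if $\nu\to\infty$ and $\liminf(\log\nu/\log p_2)\ge1/2$.*

The rate in (a) is the rate for explained variance when the entire covariance matrix is known. Parts (a) and (b) locate the threshold for that rate at $n\asymp\sqrt{p_1p_2}$. Part (d) contains the two known extremes: the requirement is $n\gg\sqrt{p_1}$ when $p_2$ is bounded, and $n\ge p_1^{1-o(1)}$ when $p_2\asymp p_1$.

In case (a), the inequality $n_{jj}\ge p_j/c_0$ is automatic for $j\ge2$. Only the largest modality needs its own cohort, and that cohort needs no responses. A genotype reference panel from the same population is an example. With $10^5$ genetic variables and 160 imaging regions, the geometric mean is $4000$, while Proposition 2 involves the scale $10^5$. These figures omit constants.

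## 5 Discussion

We have shown that, for well-conditioned Gaussian covariates, inference on the ERE is governed by the overlap of each pair of modalities relative to the geometric mean of their dimensions.

Several questions remain. Our constants are not optimized, the confidence interval requires a known $\kappa$, and we report no numerical experiments. In Corollary 1, the exact rate is open when $\lambda$ lies between a constant and $\log^2\nu$. Outside linear regression, the reduction in Proposition 1 relies on normality.

The lower bound for pairs that contain $m$, and the testing bound, use responses that follow the working model with an added normal random intercept. For linear regression, this is the usual Gaussian model with unknown error variance. Some such freedom is needed, since with a known error variance $\mathrm{Var}(y)$ already determines $Q_{[M]}$. We do not determine the overlap that such pairs need in an exactly specified logistic or Poisson model.

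## References

Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *Journal of the ACM* 42, 844–856.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory* 64, 4872–4894.

Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics* 325, 333–366.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Cai, T. T. and Guo, Z. (2020). Semisupervised inference for explained variance in high dimensional linear regression and its applications. *Journal of the Royal Statistical Society B* 82, 391–419.

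Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Annals of Statistics* 46, 60–89.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101, 269–284.

Hong, S., Li, W. and Pan, G. (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

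Jin, W., Wu, G. and Li, Q. (2026). Inference on the significance of modalities in multimodal generalized linear models. arXiv:2601.16196.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Li, Q. and Li, L. (2022). Integrative factor regression and its inference for multimodal data analysis. *Journal of the American Statistical Association* 117, 2207–2221.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Ma, M. and Narayanan, S. (2026). Paired multimodal scaling laws. arXiv:2609.36263.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

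Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 3683–3710.

Xue, F. and Qu, A. (2021). Integrating multisource block-wise missing data in model selection. *Journal of the American Statistical Association* 116, 1914–1927.

Yu, G., Li, Q., Shen, D. and Liu, Y. (2020). Optimal sparse linear prediction for block-missing multi-modality data without imputation. *Journal of the American Statistical Association* 115, 1406–1419.

# Supplementary Materials

## S1 Proofs

### S1.1 Proof of Proposition 1

For $\eta=a+x_T^T\beta$ and $g^2=\beta^T\Sigma_{TT}\beta$ with $g\ge0$, we have
$$
E\{y\eta-b(\eta)\}=a\bar y+\beta^T\mu_T-\Psi(a,g).
$$
For fixed $g$, the maximum of $\beta^T\mu_T$ is $g\sqrt{Q_T}$. When $Q_T>0$, it is attained at
$$
\beta=g\,\Sigma_{TT}^{-1}\mu_T/\sqrt{Q_T}. \tag{S1}
$$
Since $\Psi$ is even in $g$, maximizing over $a$ and $g\ge0$ gives $\Psi^*(\bar y,\sqrt{Q_T})$. ∎

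### S1.2 Proof of Theorem 1

**The batch errors.** Regard the response as block $0$, with $p_0=1$, and define $n_{0j}$ and $n_{00}$ accordingly. Since $n_{0j}\ge n_{jk}$ for $k\ne j$, all $a,a'\in\{0,\dots,M\}$ satisfy
$$
n_{aa'}\ge n_*,\qquad \sqrt{p_a}/n_{aa'}\le\Delta,\qquad \sqrt{p_ap_{a'}}/n_{aa'}\le\Lambda. \tag{S2}
$$
Suppose for now that
$$
(K+2)\Delta\le2^{-M-3}. \tag{S3}
$$
Then $n_*\ge2^{M+2}L$. There are at most $2^{M+1}$ observation patterns, so each batch has at least $n_{aa'}/(2L)$ subjects with both blocks $a$ and $a'$.

Let
$$
\Gamma=\begin{pmatrix}0&\mu^T\\ \mu&B\end{pmatrix},
$$
and let $\Gamma+E_l$ be its estimate from batch $l$. The matrices $E_l$ are i.i.d. and centered. Conditions 1 and 2 give
$$
\mathrm{Var}(x_j^TAx_k)\le C\|A\|_F^2,\qquad \mathrm{Var}(y\,v^Tx_j)\le C\|v\|^2 .
$$
Applying the Cauchy–Schwarz inequality over the $(M+1)^2$ blocks, we obtain, for every matrix $A$,
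$$
\mathrm{Var}\langle E_1,A\rangle\le CL\sum_{a,a'}\frac{\|A_{aa'}\|_F^2}{n_{aa'}}=L\,\mathrm{Var}\langle W,A\rangle .
$$
Here $W$ is a non-symmetric matrix with independent entries, distributed as $N(0,C/n_{aa'})$ in block $(a,a')$.

**The expansion.** We have $\|\mu\|\le C$ and $\|B\|\le q:=1-\kappa^{-2}$. Hence truncating the series for $Q_T$ at degree $K$ causes a bias of at most $Cq^K$.

Substitute $\Gamma+E_l$ into (2), and collect the terms with exactly $r$ error factors. This gives
$$
\hat Q_T-E\hat Q_T=\sum_{r=1}^{K+2}U(f_{T,r}),\qquad
U(f)=\frac1{(L)_r}\sum_{l_1,\dots,l_r\text{ distinct}}f(E_{l_1},\dots,E_{l_r}),
$$
where $f_{T,r}$ is a deterministic $r$-linear form. By Lemma 2,
$$
\|U(f_{T,r})\|_{L^2}\le2^{r/2}\|f_{T,r}(W,\dots,W)\|_{L^2}.
$$

**Terms with $r\ge2$.** The $t$-th summand of (2) contributes $\binom{t+2}{r}$ products to $f_{T,r}(W,\dots,W)$. Each has the form $u^TWA_{r-1}W\cdots A_1Wv$, where the $A_i$ are powers of $B_{TT}$ padded with zeros. At least $t-r$ factors $B_{TT}$ remain in each product, so $\|u\|\|v\|\prod_i\|A_i\|\le Cq^{t-r}$.

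Use Lemma 3 and the identity $\sum_{s\ge r}\binom srq^{s-r}=(1-q)^{-r-1}$. We get
$$
\|U(f_{T,r})\|_{L^2}\le C^r\Delta\,(\Lambda+3r\Delta)^{(r-2)/2}.
$$

**The linear term.** Let $\theta_T=\Sigma_{TT}^{-1}\mu_T$, padded with zeros, and let $e_0$ be the unit vector of block $0$. Summing the geometric series shows that $f_{T,1}(W)$ equals
$$
e_0^TW\theta_T+\theta_T^TWe_0+\kappa\,\theta_T^TW\theta_T,
$$
up to a linear form whose coefficient matrix has Frobenius norm at most $C(K+1)q^K$.

Put $D=Q_{[M]}-Q_{-m}$ and $\hat D=\hat Q_{[M]}-\hat Q_{-m}$. Direct expansion gives
$$
(\theta_{[M]}-\theta_{-m})^T\Sigma(\theta_{[M]}-\theta_{-m})=D .
$$
Therefore the coefficient matrix of $f_{[M],1}-f_{-m,1}$ has Frobenius norm at most $C\sqrt D+C(K+1)q^K$.

**Combining the bounds.** Define
$$
\varepsilon=(K+1)q^K+\Delta\sum_{r=2}^{K+2}C^r(\Lambda+3r\Delta)^{(r-2)/2}.
$$
The preceding steps give
$$
\|\hat Q_T-Q_T\|_{L^2}\le C(n_*^{-1/2}+\varepsilon),\qquad
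\|\hat D-D\|_{L^2}\le C(\sqrt{D/n_*}+\varepsilon).
$$
Also $\|\hat y-\bar y\|_{L^2}\le Cn_*^{-1/2}$. Passing to a nearest point of $\mathcal D$ at most doubles the error. Hence Lemma 1 gives $\|\hat\omega-\omega\|_{L^2}\le C(n_*^{-1/2}+\varepsilon)$, as well as $\hat\omega\le C$ and $D\asymp H_m\le C$. Since $\hat H_m-H_m=\hat\omega(\hat D-D)+(\hat\omega-\omega)D$,
$$
\|\hat H_m-H_m\|_{L^2}\le C(\sqrt{H_m/n_*}+\varepsilon). \tag{S4}
$$

For (a), take $K$ of order $\log(1/\Delta)$ such that $(K+1)q^K\le\Delta$. Since $\Delta\le\Lambda\le c_0$, the quantity $\Lambda+3(K+2)\Delta$ is arbitrarily small when $c_0$ is small. Thus (S3) holds, the sum in $\varepsilon$ is dominated by a convergent geometric series, and $\varepsilon\le C\Delta$.

For (b), under (S3) the sum in $\varepsilon$ is at most $\{C_1(2+\Lambda)\}^{K+2}$ for a constant $C_1\ge2$. Choose
$$
K+2=\left\lfloor\frac{\log(1/\Delta)}{2\log\{C_1(2+\Lambda)\}}\right\rfloor .
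$$
If $K<0$ or (S3) fails, then $\Delta^{c/\log(2+\Lambda)}$ is bounded below by a constant, and the estimator $0$ suffices. Otherwise,
$$
\varepsilon\le Cq^{K/2}+\Delta^{1/2}\le C\Delta^{c/\log(2+\Lambda)},
$$
and (S4) completes the proof. ∎

### S1.3 Proof of Theorem 2

**The hidden chain.** Write $n=n_{jk}$. If $j\ne k$, take the two modalities as two groups of coordinates, of sizes $p'\le p''$. If $j=k$, take two disjoint groups of size $p'=p''=\lfloor p_j/2\rfloor$ within modality $j$. Fix an integer $K\le\underline p/2$, and put $d'=\lfloor p'/K\rfloor$ and $d''=\lfloor p''/K\rfloor$.

Choose disjoint sets of coordinates $V_0,\dots,V_K$. The even ones have size $d'$ and lie in the first group. The odd ones have size $d''$ and lie in the second. Let $u_0$ be a fixed unit vector supported on $V_0$. Let $u_1,\dots,u_K$ be independent and uniform on the unit spheres of $V_1,\dots,V_K$.

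Given these vectors and $0<a\le1/4$, let $(z,x)$ be centered Gaussian, with $z$ scalar and all variances equal to one. Its only nonzero cross-covariances are
$$
\mathrm{Cov}(x_{V_0},z)=u_0/4,\qquad \mathrm{Cov}(x_{V_{l-1}},x_{V_l})=a\,u_{l-1}u_l^T .
$$
In the *long* model, the second relation holds for $l=1,\dots,K$. In the *short* model, it holds only for $l\le K-1$. In both, the eigenvalues of the covariance matrix lie in $[1/2,3/2]$.

Let $s_{\rm L}$ and $s_{\rm S}$ be the values of $\mathrm{Var}(z\mid x)$ in the two models. They do not depend on the $u_l$. Successive Schur complements express each as $1-1/(16s_0)$, where $s_{l-1}=1-a^2/s_l$. The recursion starts from $s_K=1$ in the long model and from $s_{K-1}=1$ in the short model. All these numbers lie in $[1/2,1]$. The two sequences differ by $a^2$ at index $K-1$, and each further step multiplies the difference by at least $a^2$. Hence
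$$
s_{\rm S}-s_{\rm L}\ge a^{2K}/16 .
$$

Choose $a$ by
$$
4a^2=\min\left\{\frac14,\ \frac{\sqrt{d'd''}}{12\,n}\,(p')^{-1/(2K)}\right\}.
$$
We have $\sqrt{d'd''}\ge\sqrt{p_jp_k}/(6K)$ and $p'\le\underline p$. Therefore
$$
s_{\rm S}-s_{\rm L}\ge\frac1{16}\min\left\{16^{-K},\ \frac1{\sqrt{\underline p}}\left(\frac{\sqrt{p_jp_k}}{288Kn}\right)^K\right\}. \tag{S5}
$$

For a subject who lacks modality $j$ or modality $k$, the joint law of $z$ and the observed covariates depends neither on $u_1,\dots,u_K$ nor on the model. For the remaining $n$ subjects, Lemma 4(a) shows that the two mixture laws of $(z,x)$ are within total variation distance $2/3$. The observations below are obtained from these variables by the same randomization in both models. Consequently, every test between the two mixtures has errors that sum to at least $1/3$.

**The response.** In each case below, we draw $y$ from the exponential family with natural parameter $y^*$. The variable $y^*$ is jointly Gaussian with $x$, and its variance $\gamma^2\in[1,2]$ is the same in both models. Gaussian integration by parts gives
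$$
\mu=h\,\mathrm{Cov}(x,y^*),\qquad h=E\,b''(\gamma Z)\asymp1 .
$$
Moreover, $\sqrt{Q_{[M]}}\le h\gamma$ and $(\bar y,\pm h\gamma)=\nabla\Psi(0,\pm\gamma)$.

As shown in the proof of Lemma 1, the range of $\nabla\Psi$ is open and convex, and $\nabla\Psi$ has a continuous inverse. So $(\bar y,\sqrt{Q_{[M]}})$ lies in a compact subset of that range, which depends only on $b$. By (S1), the best-fitting coefficients exist and are bounded. The growth assumption on $b$ bounds $E(y^4)$. Thus all the laws below belong to $\mathcal P$ when $\kappa$ is large enough.

**Estimation when $m\notin\{j,k\}$.** Replace the first coordinate of $x_m$ by $z$, and set $y^*=z$. The full model is then correct, and its coefficient vector is fixed with one nonzero entry. We have $Q_{[M]}=h^2$ in both models, and $Q_{-m}=h^2(1-s)$ with $s=s_{\rm L}$ or $s_{\rm S}$.

By Proposition 1 and Lemma 1, $H_m$ is constant on each mixture, and its two values differ by at least $c(s_{\rm S}-s_{\rm L})$. Any estimator therefore errs by at least half this difference with probability at least $1/6$ under one of the mixtures. With (S5), this proves (b).

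**Estimation when $m\in\{j,k\}$.** Leave $z$ unobserved and set $y^*=z$. Now $Q_{-m}$ is the same in both models, while $Q_{[M]}=h^2(1-s)$. The same argument gives $\mathcal R\ge cG_{jk}$.

**The parametric term.** The minimum $n_*$ is attained at some $j\ne k$. Use the long model with $K=1$ and a fixed $u_1$, and compare $a=1/8$ with $a=1/8+c/\sqrt{n_*}$. For small $c$, the Kullback–Leibler divergence between the two samples is at most $1/2$. The values $s_{\rm L}=1-1/\{16(1-a^2)\}$ differ by at least a constant times $n_*^{-1/2}$. The two constructions above then give $\mathcal R\ge cn_*^{-1/2}$, which completes (a).

**Testing.** Let $m\notin\{j,k\}$. In both models, draw an independent $w\sim N(0,s_{\rm S})$. Replace the first coordinate of $x_m$ by $z+w$, and set $y^*=z-w$. The eigenvalues of $\Sigma$ then lie in $[1/2,5/2]$.

Given the modalities other than $m$, the covariance of $y^*$ and $z+w$ is $s-s_{\rm S}$, and the variance of $z+w$ is $s+s_{\rm S}$. Hence
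$$
Q_{[M]}-Q_{-m}=\frac{h^2(s-s_{\rm S})^2}{s+s_{\rm S}}.
$$
By (1) and Lemma 1, $H_m=0$ in the short model and $H_m\ge c(s_{\rm S}-s_{\rm L})^2$ in the long model. With (S5), this proves (c). ∎

### S1.4 Proof of Proposition 2

Use the long model of Section S1.3 with $K=1$, $a=1/4$ and an unobserved $y^*=z$. By (S1), $\beta^*=c_1(u_0-u_1/4)$ for a constant $c_1>0$. The Bayes risk under the uniform prior on $u_1$ is therefore at least
$$
\frac{c_1^2}{16}\left\{1-E\|E(u_1\mid\text{data})\|^2\right\}.
$$
Lemma 4(b) bounds this below by a positive constant. ∎

### S1.5 Proof of Corollary 1

Here $n_*=n$, $\Delta=1/\nu$ and $\lambda\le\Lambda\le\max(\lambda,c_0)$. Part (a) follows from (4). Since $p_2=\lambda^2\nu^2$, Theorem 2 gives
$$
\mathcal R\ge c\min\left\{c^K,\ \frac{(c\lambda/K)^K}{\lambda\nu}\right\}\qquad\text{for }1\le K\le p_2/2. \tag{S6}
$$
If $\lambda\ge1$, then $n\le p_1$ and $\sqrt{n+p_1}/n\asymp1/\nu$. Taking $K=2$ in (S6) gives $\nu\mathcal R\ge c\min(\nu,\lambda)$, which proves (b).

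The upper bound in (c) is Theorem 1(b). For the lower bound, take $K=\lceil3+3\log\nu/\log\lambda\rceil$. Under the stated assumptions, $K\le\sqrt\lambda\le p_2/2$ and $c\lambda/K\ge\lambda^{1/3}$. The second term in (S6) is then at least one, so $\mathcal R\ge c^{K+1}$, as required.

For (d), the two conditions imply that $n\to\infty$ and $\log(2+\Lambda)=o(\log\nu)$. Hence $\mathcal R\to0$ by Theorem 1(b). Conversely, if $\nu$ is bounded along a subsequence, apply (S6) with $K=1$. If $\nu\le p_2^{1/2-\epsilon}$ along a subsequence, apply (5). In either case, $\mathcal R$ does not tend to zero. ∎

## S2 Supporting Lemmas and Their Proofs

**Lemma 1.** *Under Conditions 1 and 2, $(\bar y,Q_{[M]},Q_{-m})\in\mathcal D$. On $\mathcal D$, the function $\omega$ is Lipschitz and takes values in $[c,C]$.*

*Proof.* The function $\Psi$ is finite and four times continuously differentiable on $\mathbb R^2$, and its Hessian is positive definite. For a finite, differentiable and strictly convex function, the gradient is a homeomorphism onto the interior of the domain of the conjugate (Rockafellar, 1970, Theorem 26.5). This interior is open and convex, so it contains the compact set $\mathcal K$.

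By the inverse function theorem, $\Psi^*$ is four times continuously differentiable there, with positive definite Hessian. It is even in its second argument $v$, and $\mathcal K$ is symmetric in $v$.

The score equations and Gaussian integration by parts give $(\bar y,\sqrt{Q_{[M]}})=\nabla\Psi(\alpha^*,g)$, where $g^2=\beta^{*T}\Sigma\beta^*\le\kappa^3$. Since $0\le Q_{-m}\le Q_{[M]}$, the first claim follows.

Let $\psi=\partial_v^2\Psi^*$. Because $\partial_v\Psi^*(t,0)=0$,
$$
\omega(t,Q,Q')=\int_0^1\!\!\int_0^1\psi\left(t,\ s\sqrt{uQ+(1-u)Q'}\right)ds\,du .
$$
On $\mathcal K$, we have $c\le\psi\le C$ and $|\partial_t\psi|\le C$. Evenness also gives $|\partial_v\psi|\le C|v|$. Integrating along a segment, we obtain, for $v,v'\ge0$,
$$
|\psi(t,v)-\psi(t',v')|\le C|t-t'|+C|v^2-v'^2| .
$$
The remaining claims follow. ∎

**Lemma 2.** *Let $E_1,\dots,E_L$ be i.i.d. centered random matrices. Let $W$ be a centered Gaussian matrix with $\mathrm{Var}\langle E_1,A\rangle\le L\,\mathrm{Var}\langle W,A\rangle$ for all $A$. Then every $r$-linear form $f$ with $r\le L/2$ satisfies*
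$$
E\,U(f)^2\le2^rE\,f(W,\dots,W)^2 .
$$

*Proof.* Let $\bar f$ be the symmetrization of $f$. Terms of $U(f)=U(\bar f)$ that use different sets of indices are uncorrelated. Thus
$$
E\,U(f)^2=\binom Lr^{-1}E\,\bar f(E_1,\dots,E_r)^2 .
$$
Let $W_1,\dots,W_r$ be independent copies of $W$. Replacing one argument at a time gives
$$
E\,\bar f(E_1,\dots,E_r)^2\le L^rE\,\bar f(W_1,\dots,W_r)^2 .
$$
The projection of $f(W,\dots,W)$ on the $r$-th Wiener chaos has second moment $r!\,E\,\bar f(W_1,\dots,W_r)^2$ (Janson, 1997, Chapter 3). This is at most $E\,f(W,\dots,W)^2$. Finally, $L^r/(L)_r\le2^r$. ∎

**Lemma 3.** *Let $W$ be as in Section S1.2, and let $r\ge2$. For deterministic $u,v,A_1,\dots,A_{r-1}$ of norm at most one,*
$$
\|u^TWA_{r-1}W\cdots A_1Wv\|_{L^2}\le C^r\Delta\,(\Lambda+3r\Delta)^{(r-2)/2}.
$$

*Proof.* We use sequential Gaussian conditioning, as in Bolthausen (2014). Put $z_0=v$ and $z_i=A_iWz_{i-1}$. For each block $e$, apply the Gram–Schmidt procedure to the $e$-th blocks of $z_0,\dots,z_{r-1}$, in that order.

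Each new unit vector $o$ is determined by the products already computed, and is orthogonal to the earlier vectors in its block. Conditionally on the past, the vectors $W_{ae}o$, for $a=0,\dots,M$, are therefore independent $N(0,CI/n_{ae})$. Whenever no new unit vector appears, we add independent Gaussian vectors in their place.

This produces standard Gaussian $p_a\times r$ matrices $G_{ae}$ such that
$$
W_{ae}z_{i,e}=(C/n_{ae})^{1/2}G_{ae}\,w_{i,e},\qquad \|w_{i,e}\|=\|z_{i,e}\|,
$$
for some random vectors $w_{i,e}$. Expanding over blocks gives the pointwise bound
$$
|u^TWz_{r-1}|\le C^r\sum_{(a_i,e_i)_{i\le r}}\ \prod_{i=1}^rn_{a_ie_i}^{-1/2}\ \cdot\|u_{a_r}^TG_{a_re_r}\|\prod_{i=1}^{r-1}\left\|(A_i)_{e_{i+1}a_i}G_{a_ie_i}\right\| .
$$

A standard Gaussian $s\times r$ matrix has operator norm exceeding $\sqrt s+\sqrt r+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). The block $(A_i)_{ea}$ has norm at most one and rank at most $\min(p_e,p_a)$. Its singular value decomposition therefore shows that
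$$
\big\|\,\|(A_i)_{ea}G_{ae'}\|\,\big\|_{L^{2r}}\le C\{\min(p_e,p_a)+r\}^{1/2}\le C(p_e+r)^{1/4}(p_a+r)^{1/4}.
$$
Similarly, the factor involving $u$ has $L^{2r}$ norm at most $C\sqrt r$.

By Hölder's inequality, each of the $(M+1)^{2r}$ summands has $L^2$ norm at most
$$
C^r\left(\frac{\sqrt{p_{a_1}+r}}{n_{a_1e_1}}\right)^{1/2}\left(\frac{\sqrt{p_{e_r}+r}}{n_{a_re_r}}\right)^{1/2}\prod_{i=2}^{r-1}\left(\frac{\sqrt{(p_{a_i}+r)(p_{e_i}+r)}}{n_{a_ie_i}}\right)^{1/2}.
$$
By (S2), each of the first two ratios is at most $\sqrt{r+1}\,\Delta$. Each remaining ratio is at most $\Lambda+3r\Delta$. ∎

**Lemma 4.** *Consider $n$ observations of $(z,x)$ from the models of Section S1.3, drawn independently given $u_1,\dots,u_K$. Put $\rho=2a$ and $\epsilon=64n^2\rho^4/(d'd'')$.*

*(a) If $\epsilon\le\frac12(p')^{-1/K}$, the long and short mixtures are within total variation distance $2/3$.*

*(b) If $K=1$, $a=1/4$ and $1\le n\le p''/4$, then $E\|E(u_1\mid\text{data})\|^2\le0.98$ in the long model.*

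*Proof.* **Separating the links.** Write each observation as a sum of conditionally independent Gaussian vectors. For $l=1,\dots,K$, the $l$-th vector is supported on $V_{l-1}\cup V_l$ and has covariance
$$
\tfrac12(I+\Xi_l),\qquad \Xi_l=\rho\,(u_{l-1}u_l^T+u_lu_{l-1}^T),
$$
except that $\Xi_K=0$ in the short model. One further vector accounts for $z$, for the remaining covariance $I/2$ on $V_0$ and $V_K$, and for the unused coordinates. Its covariance is positive semidefinite and depends neither on $u_1,\dots,u_K$ nor on the model.

Revealing all these vectors separately can only add information, so it suffices to treat that experiment. Let $\mathcal F_l$ be generated by the first $l$ components of all $n$ observations.

Let $\Theta(u_{l-1},u_l)$ be the likelihood ratio of the $l$-th components against $N(0,I/2)^{\otimes n}$. Let $E_0$ denote expectation under this reference law. For a second pair $(u'_{l-1},u'_l)$, write $\xi_i=\langle u_i,u_i'\rangle$. A Gaussian integral gives
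$$
E_0(\Theta\Theta')=\det(I-\Xi_l\Xi_l')^{-n/2}=(1-\rho^2\xi_{l-1}\xi_l)^{-n}\le\exp(2n\rho^2|\xi_{l-1}\xi_l|). \tag{S7}
$$

**Contraction along the chain.** Second moments were used to control posterior overlaps by Banks et al. (2018). Here we apply that idea conditionally, one link at a time.

Let $d_l=|V_l|$. In the long model, let $\pi_l$ be the posterior law of $u_l$ given $\mathcal F_l$, and define
$$
F_l=\iint\exp(d_l\xi_l^2/8)\,d\pi_l(u_l)\,d\pi_l(u_l').
$$
Since $u_0$ is known, $\log F_0=d'/8$.

Given $\mathcal F_{l-1}$, the pair $(u_{l-1},u_l)$ has law $\Pi=\pi_{l-1}\otimes\text{uniform}$. The $l$-th components have likelihood ratio $\bar\Theta_l=\int\Theta\,d\Pi$. By Bayes' rule,
$$
F_l=\frac{N_l}{\bar\Theta_l^2},\qquad N_l=\iint\exp(d_l\xi_l^2/8)\,\Theta\Theta'\,d\Pi\,d\Pi' .
$$
The denominator cancels when we take a square root:
$$
E(F_l^{1/2}\mid\mathcal F_{l-1})=E_0N_l^{1/2}\le(E_0N_l)^{1/2}.
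$$
Jensen's inequality then gives
$$
E(\log F_l\mid\mathcal F_{l-1})\le\log E_0N_l. \tag{S8}
$$

For independent uniform vectors, the even moments of $\sqrt{d_l}\,\xi_l$ are at most those of $Z$. Hence $E\exp(d_l\xi_l^2/4)\le\sqrt2$. Since $d_{l-1}d_l=d'd''$, we also have
$$
2n\rho^2|\xi_{l-1}\xi_l|\le d_l\xi_l^2/8+\epsilon\,d_{l-1}\xi_{l-1}^2/8 .
$$
Combining these facts with (S7), we obtain
$$
E_0N_l\le\sqrt2\iint\exp(\epsilon\,d_{l-1}\xi_{l-1}^2/8)\,d\pi_{l-1}\,d\pi_{l-1}\le\sqrt2\,F_{l-1}^{\epsilon}. \tag{S9}
$$
The last step is Jensen's inequality when $\epsilon\le1$. For $l=1$, it is an equality for every $\epsilon$. By (S8),
$$
E\log F_l\le\tfrac12\log2+\epsilon\,E\log F_{l-1}. \tag{S10}
$$

**Proof of (a).** The two mixtures agree on $\mathcal F_{K-1}$, so their Kullback–Leibler divergence is $E\log\bar\Theta_K$. Since $N_K\ge\bar\Theta_K^2$, Jensen's inequality, (S9) and (S10) give
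$$
E\log\bar\Theta_K\le E\log E_0\bar\Theta_K^2\le\frac{\log2}{2(1-\epsilon)}+\frac{\epsilon^Kd'}8\le\log2+\frac18<\frac89 .
$$
Pinsker's inequality bounds the total variation distance by $2/3$.

**Proof of (b).** Here $d_1=p''\ge4$ and $\rho=1/2$. So (S10) with $l=1$ gives $E\log F_1\le\frac12\log2+n^2/(2p'')$. By Jensen's inequality,
$$
\|E(u_1\mid\mathcal F_1)\|^4\le\iint\xi_1^2\,d\pi_1\,d\pi_1\le\frac{8\log F_1}{p''} .
$$
The expectation of the right side is at most $\log2+1/4<0.95$. Thus $E\|E(u_1\mid\mathcal F_1)\|^2\le0.98$. The original data are a randomization of $\mathcal F_1$, so the same bound holds for them. ∎
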